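# The Price of Impossible Tuning on Subsequences: A Characterization and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Luo and Wei (2021) showed that the regret against every expert can be bounded in terms of that expert's own squared losses ("impossible tuning"), but not on all time intervals at once. We ask on which families of subsequences such a bound holds, and at what price. For an arbitrary class of $[0,1]$-valued weightings of the rounds, we determine up to a universal constant factor the least $A$ such that regret $A+\sqrt{AV}$ is achievable under every weighting, where $V$ is the comparator's weighted sum of squared losses. With $d$ experts, the answer is $\ln d$ plus the *log-drop* of the class, a martingale quantity that involves neither experts nor losses. The price is $\Theta(K\ln T+\ln d)$ for the hardest $K$ overlapping groups, and an efficient algorithm attains it. It is of order $T^{1/3}$, up to logarithms, for intervals, and polylogarithmic for all exponential discounts together. For set systems, the price is polylogarithmic exactly when the eluder dimension $E$ is finite. However, $E$ does not determine the price, which can be of order $E$ or $E^{3/2}$ up to logarithms.

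## 1 Introduction

In the expert problem, a learner plays a distribution $w_t\in\Delta_d$ in each of $T$ rounds and then observes a loss vector $\ell_t$. For years it was unknown how to bound the regret against every expert $i$ in terms of $\sum_t\ell_{t,i}^2$, since each expert calls for a different learning rate (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). Foster et al. (2015) proved non-constructively that such a bound is achievable. Chen et al. (2021) gave an efficient algorithm, MsMwC, with regret
$$O\Big(\ln(dT)+\sqrt{\ln(dT)\textstyle\sum_t(\ell_{t,i}-m_{t,i})^2}\Big),$$
where $m_t$ is a prediction of $\ell_t$.

One often wants a guarantee on many overlapping subsequences, such as time intervals or the rounds that concern a demographic group (Blum and Mansour, 2007; Blum and Lykouris, 2020; Deng et al., 2024). This is usually cheap. Excess-loss bounds extend to $K$ subsequences by adding $\ln K$ to $\ln d$ (Gaillard et al., 2014), and gradient-variation bounds extend to all intervals (Xie et al., 2026). Impossible tuning is an exception, since Chen et al. (2021) proved that it fails for intervals. To our knowledge, other overlapping families have not been studied. We therefore ask:

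> *On which families of subsequences is impossible tuning possible, and what does it cost?*

Formally, let $\mathcal G$ be any class of functions $G:\mathcal X\to[0,1]$ that contains the constant function $\mathbf 1$. In round $t$ the learner sees an arbitrary context $x_t\in\mathcal X$ and a prediction $m_t$, plays $w_t$, and observes $\ell_t$. The vectors $\ell_t$, $m_t$ and $z_t=\ell_t-m_t$ lie in $[-1,1]^d$. Define
$$\mathrm{Reg}^G(i)=\sum_{t=1}^T G(x_t)\langle w_t-e_i,\ell_t\rangle,\qquad V^G(i)=\sum_{t=1}^T G(x_t)^2z_{t,i}^2 .$$
The **price** $\mathsf A$ is the infimum of all $A>0$ for which some learner guarantees, on every sequence,
$$\mathrm{Reg}^G(i)\le A+\sqrt{A\,V^G(i)}\qquad\text{for all }G\in\mathcal G,\ i\in[d].\tag{1}$$
In these terms, MsMwC shows that $\mathsf A=O(\ln(dT))$ for $\mathcal G=\{\mathbf 1\}$.

Our first contribution is a formula for the price of every class, finite or infinite. For $d\le 2^T$,
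$$\mathsf A=\Theta(\mathsf D+\ln d),$$
where $\mathsf D$ is the log-drop defined in Section 2. The hidden constants are universal.

Our second contribution is to evaluate $\mathsf D$ in the cases listed in Table 1. For $K$ groups, the only earlier method we know runs one copy of MsMwC for each membership pattern. Its price is exponential in $K$, and it does not handle fractional weights. We obtain the optimal linear dependence with an efficient algorithm (Section 3). We also show that the eluder dimension, the natural combinatorial candidate for the price, can be off by a polynomial factor (Section 4).

**Table 1.** Summary of results. The price is $\Theta(\mathsf D+\ln d)$.

| Class | Order of $\mathsf D$ | Notes |
|---|---|---|
| $K$ arbitrary weightings | $O(K\ln T)$ | tight for $K\le T^{1/4}$; efficient algorithm |
| span of dimension $p$ | $O(p\ln T)$ | any number of weightings |
| all intervals | $\tilde\Theta(T^{1/3})$ | |
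| all exponential discounts | $O(\ln^3T)$ | discounted from round $T$ |
| sets of eluder dimension $E\le T^{1/3}$ | between $\Omega(E)$ and $\tilde O(E^2)$ | can be $\tilde\Omega(E^{3/2})$ |

**Notation.** We assume $d,T\ge2$. We write $\Delta_d$ for the simplex, $e_i$ for its vertices, $H$ for entropy, and $\mathrm{KL}$ for relative entropy. The convex hull of $\mathcal G\cup\{0\}$ is $\mathcal B$. Sets are identified with their indicators, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln T$.

## 2 A Characterization of the Price

Consider a $\mathcal B$-valued martingale $\beta_0,\dots,\beta_T$ on a finite probability space, with filtration $(\mathcal F_t)$ and $\mathcal F_0$ trivial. Let each context $x_t$ be $\mathcal F_{t-1}$-measurable. Taking the supremum over all such martingales and contexts, define
$$D(\lambda)=\sup\ \mathbb E\sum_{t=1}^T\ln\frac{\beta_{t-1}(x_t)+\lambda}{\beta_t(x_t)+\lambda},\qquad\qquad \mathsf D=\inf_{0<\lambda\le1}\big\{D(\lambda)+T\lambda^2\big\}.$$
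We call $\mathsf D$ the **log-drop** of $\mathcal G$.

One can always write $\beta_t=\mathbb E[G\mid\mathcal F_t]$ for a hidden random $G\in\mathcal G\cup\{0\}$. Each step then selects a context, reveals some information about $G$, and records how far the logarithm of that context's posterior weight falls. By Jensen's inequality, every term has nonnegative conditional mean.

**Theorem 1.** *For every class $\mathcal G$ containing $\mathbf 1$,*
$$\max\Big\{\frac{\mathsf D}{96},\ \frac12\min\{\lfloor\log_2d\rfloor,T\}\Big\}\ \le\ \mathsf A\ \le\ 512\,\mathsf D+16\ln d .$$

The theorem rests on the next two lemmas. Complete proofs are in Appendix B.

### 2.1 A learner for every class

**Lemma 2.** *Fix $\lambda\in(0,1]$ and let $B=32D(\lambda)+T\lambda^2+\ln d$. Some learner guarantees*
$$\mathrm{Reg}^G(i)\le \frac B\eta+4\eta V^G(i)\qquad\text{for all }G\in\mathcal G,\ i\in[d],\ \eta\in(0,1/4].$$

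*Proof sketch.* MsMwC gives each expert its own learning rate. We give each expert a learning-rate *function* $\gamma_i\in\mathcal B/4$, which stands for $\eta G$. As in MsMwC, a second-order correction produces a negative term. Here it equals $-\beta(x_t)^2\langle w_t,z_t\rangle^2$, where $\beta$ is a weighted average of the $\gamma_i$.

When $\beta$ moves to $\beta'$, the learner's own loss is reweighted, which costs $(\beta'-\beta)(x_t)\langle w_t,z_t\rangle$. The negative term reduces this cost to a multiple of the log-drop of that step, plus $O(\lambda^2)$. ∎

### 2.2 A matching adversary

**Lemma 3.** *If (1) is achievable, then $\mathsf D\le96A$.*

*Proof sketch.* One expert always has loss zero, so the learner may lose at most $A$ under the hidden weighting $G$. A second expert gains when the posterior weight of the current context falls, and loses when it rises. This expert is profitable overall, in proportion to the log-drop, but unprofitable under $G$. The learner therefore cannot follow it, and suffers regret under the weighting $\mathbf 1$. ∎

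This adversary is oblivious and uses $m_t=0$. Thus, apart from an additive $\ln d$, the general problem is no harder than the one with two experts, one of which is known to have zero loss.

**Relation to earlier characterizations.** Foster et al. (2015) give sufficient conditions for adaptive bounds in terms of offset Rademacher complexities. For $K$ weightings such a complexity is $O(\ln K)$, whereas $\mathsf D$ can be of order $K\ln T$. Defining a potential as a supremum over martingales goes back to Pisier (1975), and Srebro et al. (2011) used it in online learning. The tension between constant regret to one expert and small regret to another was studied for a single sequence by Even-Dar et al. (2008), Kapralov and Panigrahy (2011), and Sani et al. (2014).

## 3 Applications to Groups, Intervals and Discounts

For a class of sets, an *eluder sequence* is a list $(x_1,G_1),\dots,(x_n,G_n)$ in which each $G_j\in\mathcal G$ contains $x_j$ and none of $x_1,\dots,x_{j-1}$. We call $G_j$ the witness of $x_j$. The supremum $E$ of the lengths of these sequences is the eluder dimension relative to the zero function (Russo and Van Roy, 2013; Li et al., 2022).

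### 3.1 Evaluating the log-drop

**Theorem 4.**

*(a) If $\mathcal G$ spans a space of dimension $p$, then $\mathsf D=O(p\ln T)$.*

*(b) If $|\mathcal G|=K$, then $\mathsf D=O\big(T^{1/3}\ln^{2/3}(K+1)\big)$.*

*(c) For a class of sets, $\mathsf D=\Omega(\min\{E,T^{1/3}\})$. If $T$ exceeds a universal constant, then also $\mathsf D=\Omega(\min\{E,T^{1/4}\}\ln T)$.*

The proof is in Appendix C. Together with Theorem 1, it has the following implications.

**Implication 1: overlapping groups.** Any $K$ weightings have price $O(K\ln T+\ln d)$. For $K\le T^{1/4}$ this is optimal up to a constant, as shown by $K-1$ disjoint groups together with $\mathbf 1$. The $\ln K$ cost of excess-loss bounds thus becomes linear in $K$.

**Implication 2: intervals.** For constant $d$, the price of interval regret is $\tilde\Theta(T^{1/3})$. The argument of Chen et al. (2021) gives $\Omega(T^{1/10})$.

The upper bound is (b) with $x_t=t$ and $K\le T^2$. For the lower bound, apply (c) to singletons. The martingale in that proof moves at most once at each context. Hence, in the game of Lemma 3, each context has its nonzero losses in one block of consecutive rounds, and an interval guarantee implies (1) on those sequences.

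**Implication 3: discounts.** The weightings $e^{-\alpha(T-t)}$, for all $\alpha\ge0$ together, have price $O(\ln^3T+\ln d)$.

To see this, put $x=T-t$ and expand $e^{-\alpha x}$ about the midpoint of each interval $[2^j,2^{j+1})$, treating $x=0$ separately. The function is bounded by one on the right half-plane, so Cauchy's estimate bounds the error at degree $k$ by $3^{-k}$. Every discount is therefore within $1/T$ of some $\tilde G$ in a fixed space of dimension $O(\ln^2T)$. Apply (a) to the functions $(\tilde G+1/T)/2$. After rescaling by two, the approximation changes $\mathrm{Reg}$ and $\sqrt V$ by $O(1)$.

### 3.2 An efficient algorithm for $K$ weightings

The learner of Lemma 2 comes from a minimax argument. For $K$ weightings, one line search per round suffices.

The algorithm chooses a benchmark loss $c_t$ in each round. A log-barrier keeps the learner's loss below the benchmark under every $G$, up to an additive one. Exponential weights with a correction term keep the benchmark competitive with every expert. Predictions enter through a scalar fixed point, as in Wei et al. (2016).

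Let $k=(G,i,\eta)$ range over $\mathcal G\times[d]\times\{2^{-j}:2\le j\le\lceil\log_2T\rceil+1\}$.

> **Algorithm 1.** Start with $X_k=0$ and $W_G=1$. In round $t$:
>
> 1. For $c\in\mathbb R$, define
> $$X_k(c)=X_k+\eta G(x_t)(c-m_{t,i}),\qquad q_k(c)=\frac{e^{X_k(c)}}{\sum_{k'}e^{X_{k'}(c)}},\qquad \theta(c)=\sum_kq_k(c)\,\eta G(x_t),$$
> $$w(c)=\frac1{\theta(c)}\sum_kq_k(c)\,\eta G(x_t)\,e_i,\qquad W_G(c)=W_G+G(x_t)\big(c-\langle w(c),m_t\rangle\big).$$
> 2. Find $c_t$ such that every $W_G(c_t)$ is positive and $\sum_G G(x_t)/W_G(c_t)=\theta(c_t)$. Play $w_t=w(c_t)$.
> 3. With $y_k=\eta G(x_t)z_{t,i}$, set
> $$X_k\leftarrow X_k(c_t)-y_k-3y_k^2,\qquad W_G\leftarrow W_G(c_t)-G(x_t)\langle w_t,z_t\rangle .$$

**Theorem 5.** *Algorithm 1 is well defined and satisfies (1) with $A=O(K\ln T+\ln d)$. Each evaluation in its line search takes $O(dK\ln T)$ operations.*

For $K=1$ this is the guarantee of MsMwC. The proof is in Appendix C.

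## 4 Applications to Arbitrary Set Systems

By Theorem 4(c), infinite eluder dimension forces a price of $\Omega(T^{1/3})$. The next result shows that every other class of sets has polylogarithmic price.

**Theorem 6.** *For a class of $K\le\infty$ sets with finite eluder dimension $E$,*
$$\mathsf D=O\big(E\cdot\min\{\ln(KT),\,E\ln T\}\cdot\ln^2T\big).$$

A partition into $E\le T^{1/4}$ parts has $\mathsf D=\Theta(E\ln T)$. One might expect $\mathsf D=\tilde O(E+\ln K)$ in general, but this is false.

**Theorem 7.** *For every $n\ge2$ there is a class of $K$ sets with $E=O(n^2\ln n)$ and $\ln K=O(n^2)$, such that $\mathsf D\ge n^3/196$ whenever $T\ge n^5$.*

At $T=n^5$ this matches Theorem 4(b) up to a constant.

*Proof sketch.* The hidden set has a key $\kappa\in[n]^n$. Stage $s$ presents $n$ columns of $n$ contexts each, and the set takes an arbitrary subset of column $\kappa_s$. The symbol $\kappa_s$ is revealed only after the stage. A constant fraction of the $n^3$ contexts therefore contribute a constant log-drop each.

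On their own, the unused columns would form a long eluder sequence. To prevent this, each set also contains a sparse random background determined by its whole key. After $O(n^2\ln n)$ steps of any eluder sequence, only $O(n\ln n)$ keys can still supply witnesses. Apart from $n^2$ shared points, each of these keys contributes only $O(n)$ further steps. ∎

Both theorems are proved in Appendix D.

## 5 Discussions and Open Problems

Two questions remain. First, the largest price of a set system of eluder dimension $E$ lies between $E^{3/2}$ and $E^2$, up to logarithms, and we have not determined the exponent. Second, the learner of Lemma 2 is not efficient, and Algorithm 1 is optimal only in the worst case over classes of size $K$. We do not know whether a learner running in time polynomial in $K,d,T$ can match $\mathsf D+\ln d$ for every finite class.

## Appendix A: Useful Inequalities

Let $\phi(u)=u-\ln(1+u)$. We use repeatedly that $\phi(u)\le u^2$ for $u\ge-1/2$.

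For $|y|\le1/4$, this gives $\ln(1-y-y^2)\ge-y-y^2-y^2(1+y)^2\ge-y-3y^2$. Hence, for any distribution $q$ and numbers $|y_k|\le1/4$,
$$\ln\sum_kq_ke^{-y_k-3y_k^2}\le-\sum_kq_k(y_k+y_k^2)\le-\langle q,y\rangle-\langle q,y\rangle^2.\tag{2}$$

Next, fix $\lambda\in(0,1]$. For $b,b'\in[0,1/4]$, put $u=(b'-b)/(b+\lambda)$ and $\psi(b,b')=8\phi(u)+\lambda^2/4$. Then
$$|(b'-b)z|\le\psi(b,b')+b^2z^2/4\qquad\text{for }|z|\le1.\tag{3}$$
Indeed, $\ln((1+u)(1-v))\le u-v-uv$ implies $uv\le\phi(u)+\phi(-v)\le\phi(u)+v^2$ for $|v|\le1/2$. Take $v=\operatorname{sign}(u)(b+\lambda)|z|/8$ and use $(b+\lambda)^2\le2b^2+2\lambda^2$.

## Appendix B: Omitted Details for Section 2

### B.1 Proof of Lemma 2

**The potential.** For $\beta\in\mathcal B$, take the supremum that defines $D(\lambda)$, but over martingales of length $T-t$ started at $\beta$. Let $U_t(\beta)$ be eight times this supremum, plus $(T-t)\lambda^2/4$. Then $U_T=0$ and $U_0\le8D(\lambda)+T\lambda^2/4$.

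If $\beta'\in\mathcal B/4$ is finitely supported with mean $\beta$, concatenating martingales gives, for every $x$,
$$\mathbb E\big[\psi(\beta(x),\beta'(x))+U_t(\beta')\big]\le U_{t-1}(\beta).\tag{4}$$
Here we used that the linear term of $\phi$ has mean zero.

For $q\in\Delta_d$ and $\gamma=(\gamma_1,\dots,\gamma_d)\in(\mathcal B/4)^d$, define
$$S_{t,i}(\gamma_i)=\sum_{s\le t}\Big(\gamma_i(x_s)\langle w_s-e_i,\ell_s\rangle-4\gamma_i(x_s)^2z_{s,i}^2\Big),$$
$$F_t(q,\gamma)=\sum_iq_i\big(S_{t,i}(\gamma_i)+3U_t(\gamma_i)\big)+U_t\Big(\sum_iq_i\gamma_i\Big)+H(q).$$
Let $\Phi_t=\sup F_t$, so that $\Phi_0\le B$. It suffices to choose $w_t$ so that $\Phi_t\le\Phi_{t-1}$ for every $\ell_t$. Evaluating $F_T$ at $q=e_i$ and $\gamma_i=\eta G$ then gives $\eta\,\mathrm{Reg}^G(i)-4\eta^2V^G(i)\le B$.

**Reduction to a Bayesian step.** Fix the history, $x_t$ and $m_t$. We will show that for every finitely supported law of $(\ell_t,q',\gamma')$, some $w_t$ satisfies $\mathbb EF_t(q',\gamma')\le\Phi_{t-1}$.

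Since $F_t$ is affine in $w_t$, the minimax theorem then gives, for any finite set of triples, one $w_t$ with $F_t\le\Phi_{t-1}$ on all of them. Compactness of $\Delta_d$ extends this to all triples.

**The Bayesian step.** Set $q=\mathbb Eq'$ and $\gamma_i=\mathbb E[q_i'\gamma_i']/q_i$, ignoring indices with $q_i=0$. Write $b_i=\gamma_i(x_t)$ and $b=\sum_iq_ib_i$, and define $b_i'$ and $b'$ likewise. Choose $w_{t,i}=q_ib_i/b$, or any $w_t$ if $b=0$. Write $z=z_t$ and $\hat z=\langle w_t,z\rangle$, so that $\sum_iq_ib_iz_i=b\hat z$.

Round $t$ contributes to $\sum_iq'_iS_{t,i}(\gamma'_i)$ the amount
$$\sum_iq_i'b_i'\langle w_t-e_i,m_t\rangle+b'\hat z+\sum_iq_i'\big(-b_i'z_i-4b_i'^2z_i^2\big).\tag{5}$$
The first sum has mean zero by the choice of $w_t$. Since $b_i'^2\ge b_i^2-|b_i'-b_i|/2$, inequality (3) gives
$$-b_i'z_i-4b_i'^2z_i^2\le-b_iz_i-4b_i^2z_i^2+3|(b_i'-b_i)z_i|\le-b_iz_i-3b_i^2z_i^2+3\psi(b_i,b_i').$$
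The variational formula for relative entropy and (2) give
$$\sum_iq_i'(-b_iz_i-3b_i^2z_i^2)\le\mathrm{KL}(q',q)-b\hat z-b^2\hat z^2 .$$
By (3), $(b'-b)\hat z-b^2\hat z^2\le\psi(b,b')$. Thus the mean of (5) is at most
$$\mathbb E\Big[\mathrm{KL}(q',q)+\psi(b,b')+3\sum_iq_i'\psi(b_i,b_i')\Big].$$

The potential absorbs each of these three terms:

- We have $\mathbb E[\mathrm{KL}(q',q)+H(q')]=H(q)$.
- By (4), $\mathbb E[\psi(b,b')+U_t(\sum_iq_i'\gamma_i')]\le U_{t-1}(\sum_iq_i\gamma_i)$.
- Under the law reweighted by $q_i'/q_i$, the function $\gamma_i'$ has mean $\gamma_i$. Concavity of $S_{t-1,i}$ and (4) give
$$\mathbb E\big[q_i'\big(S_{t-1,i}(\gamma_i')+3\psi(b_i,b_i')+3U_t(\gamma_i')\big)\big]\le q_i\big(S_{t-1,i}(\gamma_i)+3U_{t-1}(\gamma_i)\big).$$

Summing, $\mathbb EF_t(q',\gamma')\le F_{t-1}(q,\gamma)\le\Phi_{t-1}$. ∎

### B.2 Proof of Lemma 3

Taking $\lambda=1$ shows that $\mathsf D\le2T$, which settles the case $48A>T$. Otherwise set $\lambda=\sqrt{48A/T}\le1$. Fix a martingale and contexts as in the definition of $D(\lambda)$, and let $D_0$ be their expected sum. It suffices to prove $D_0\le24A$, since then $\mathsf D\le72A$.

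**Cutting the martingale into small steps.** Realize the branch taken at step $t$ as a function of the earlier branches and the increment of a Brownian motion over $[t-1,t]$. For real $u$, let $\beta_u$ be the conditional expectation of $\beta_T$ in the Brownian filtration. This is a bounded continuous martingale in a finite-dimensional space. It agrees with the original martingale at integer times.

On $[t-1,t]$ put $Y_u=\beta_u(x_t)+\lambda$. Cut this interval whenever $\ln Y_u$ has moved by $\lambda/2$ since the previous cut. Number all the resulting pieces $s=1,\dots,n$. Piece $s$ has a context $\bar x_s$, an initial value $Y_s^-$ and a final value $Y_s^+$.

Let $\delta_s=\ln(Y_s^-/Y_s^+)$, and let $\mathbb E_s$ condition on the start of piece $s$. Then $|\delta_s|\le\lambda/2$, and $\mathbb E_se^{-\delta_s}=1$ by optional stopping. Consequently
$$\tfrac13\,\mathbb E_s\delta_s^2\ \le\ \mathbb E_s\delta_s=\mathbb E_s[e^{-\delta_s}-1+\delta_s]\ \le\ \mathbb E_s\delta_s^2 .$$
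The $\delta_s$ telescope within each unit interval, so their partial sums are at most $T\ln(2/\lambda)$ in absolute value. Therefore $Q=\mathbb E\sum_s\delta_s^2$ is finite, and $D_0\le Q$.

All but at most $T$ pieces have $|\delta_s|=\lambda/2$, so $\mathbb En\le T+4Q/\lambda^2<\infty$. This also justifies exchanging sums and expectations below.

**The game.** Play one round for each piece, with context $\bar x_s$ and prediction zero. Expert 1 has loss zero. Every other expert has loss $-g_s$, where
$$g_s=(e^{\delta_s}-1)/\lambda\in[-1,1].$$
Restart the learner every $T$ rounds, padding the last run with zero losses. The number of runs $N=\lceil n/T\rceil$ satisfies
$$\mathbb EN\le2+\frac{4Q}{T\lambda^2}=2+\frac{Q}{12A}.$$
Let $a_s=1-w_{s,1}$, which is known at the start of piece $s$.

Guarantee (1) for expert 1 gives $\sum_sG(\bar x_s)a_sg_s\ge-AN$ for every $G\in\mathcal G$. By convexity, the same holds with $\beta_T$ in place of $G$. At the end of piece $s$, the conditional mean of $\beta_T(\bar x_s)$ is $Y_s^+-\lambda$. Moreover, $Y_s^+g_s=(Y_s^--Y_s^+)/\lambda$ has $\mathbb E_s$-mean zero. Taking expectations therefore gives
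$$\lambda\,\mathbb E\sum_sa_sg_s\le A\,\mathbb EN.\tag{6}$$

Now apply (1) to expert 2 and $G=\mathbf 1$. Since $A+\sqrt{AV}\le2A/\lambda+\lambda V/4$,
$$\lambda\,\mathbb E\sum_s(1-a_s)g_s\le2A\,\mathbb EN+\frac{\lambda^2}4\,\mathbb E\sum_sg_s^2.\tag{7}$$

Finally, $\lambda^2g_s^2\le2\delta_s^2$, and $\lambda\mathbb E_sg_s=\mathbb E_s[e^{\delta_s}+e^{-\delta_s}-2]\ge\mathbb E_s\delta_s^2$. Adding (6) and (7) yields
$$Q\le3A\,\mathbb EN+Q/2\le6A+3Q/4 .$$
Hence $D_0\le Q\le24A$. ∎

### B.3 Proof of Theorem 1

In Lemma 2, take $\eta=\min\{1/4,\sqrt{B/(4V^G(i))}\}$. The regret is at most $8B+4\sqrt{BV^G(i)}$, so $\mathsf A\le16B$. Taking the infimum over $\lambda$ gives the upper bound.

Lemma 3 gives $\mathsf A\ge\mathsf D/96$. For the remaining bound, let $n=\min\{\lfloor\log_2d\rfloor,T\}$ and start with $2^n$ surviving experts. In each of $n$ rounds, split the survivors into two equal halves. The half with less weight receives loss zero and survives, and all other experts receive loss one. All predictions and all later losses are zero. The last survivor has $V^{\mathbf 1}=0$, and the regret against it is at least $n/2$. ∎

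## Appendix C: Omitted Details for Section 3

### C.1 Proof of Theorem 4

**(a)** Let $\mathcal C$ be the cone of nonnegative functions in the span of $\mathcal G$. It is closed, convex and pointed, and $\mathbf 1$ is an interior point.

Every such cone of dimension $p$ has a logarithmically homogeneous self-concordant barrier with parameter $\nu=O(p)$ (Nesterov and Nemirovskii, 1994; Güler, 1996). This is a smooth convex function $F$ on the interior of $\mathcal C$ with the following properties:

- $F(sf)=F(f)-\nu\ln s$ for $s>0$;
- $F(f+h)\le F(f)$ for $h\in\mathcal C$;
- $f\pm h\in\mathcal C$ whenever $\nabla^2F(f)[h,h]\le1$.

The last property gives $\nabla^2F(f)[h,h]\ge h(x)^2/f(x)^2$. Hence $f\mapsto F(f)+\ln f(x)$ is convex for every $x$. With $f_t=\beta_t+\lambda\mathbf 1$, conditional Jensen's inequality and telescoping give
$$\mathbb E\sum_t\ln\frac{f_{t-1}(x_t)}{f_t(x_t)}\le\mathbb EF(f_T)-F(f_0)\le F(\lambda\mathbf 1)-F((1+\lambda)\mathbf 1)=\nu\ln(1+1/\lambda).$$
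Take $\lambda=T^{-1/2}$.

**(b)** Write $\beta_t=\sum_Gu_{t,G}G$, where $u_t$ is the posterior on $\mathcal G\cup\{0\}$. For $\beta=\sum_Gu_GG$, Cauchy–Schwarz gives
$$\frac{(\sum_Gh_GG(x))^2}{(\beta(x)+\lambda)^2}\le\frac{\beta(x)}{(\beta(x)+\lambda)^2}\sum_G\frac{h_G^2}{u_G}\le\frac1\lambda\sum_G\frac{h_G^2}{u_G}.$$
So $-H(u)/\lambda+\ln(\beta(x)+\lambda)$ is convex in $u$. As in (a), this gives $D(\lambda)\le\ln(K+1)/\lambda$. Take $\lambda=(\ln(K+1)/T)^{1/3}$. If this value exceeds one, use $\mathsf D\le2T$ instead.

**(c)** Take an eluder sequence of length $n\le T$ and put $G_{n+1}=0$. Let the hidden set be $G_J$, with $J$ uniform on $[n+1]$. Step $j$ queries $x_j$ and reveals whether $J=j$.

For $j<J$, the posterior weight of $x_j$ falls from at least $1/(n+1)$ to zero. Step $J$ contributes at least $-\ln(n+1)\ge-n$, and later steps contribute zero. Since $\mathbb E[J-1]=n/2$,
$$D(\lambda)\ge\frac n2\ln\Big(1+\frac1{(n+1)\lambda}\Big)-n .$$

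For the first claim, take $n=\min\{E,\lfloor T^{1/3}\rfloor\}$. Then $D(\lambda)=\Omega(n)$ when $\lambda\le T^{-1/3}/100$, and $T\lambda^2=\Omega(n)$ otherwise.

For the second claim, take $n=\min\{E,\lfloor T^{1/4}\rfloor\}$. For large $T$, we have $D(\lambda)=\Omega(n\ln T)$ when $\lambda\le T^{-1/3}$. Otherwise $T\lambda^2\ge T^{1/3}=\Omega(n\ln T)$. ∎

### C.2 Proof of Theorem 5

**The line search has a solution.** Suppose that all $W_G$ are positive at the start of the round. The function $\theta$ is the derivative of the convex function $c\mapsto\ln\sum_ke^{X_k(c)}$. It is therefore nondecreasing, and it takes values in $(0,1/4]$.

Let $c_0$ be the largest $c$ at which some $W_G(c)$ vanishes. It exists because $\mathbf 1\in\mathcal G$ and $\langle w(c),m_t\rangle$ is bounded and continuous. On $(c_0,\infty)$, the continuous function $\sum_GG(x_t)/W_G(c)$ tends to infinity at $c_0$ and to zero at infinity. So it crosses $\theta$, and bisection locates a crossing.

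Write $\theta=\theta(c_t)$. Since $G(x_t)/W_G(c_t)\le\theta\le1/4$, Step 3 keeps every $W_G$ positive.

**A potential never increases.** Consider the convex function
$$\Psi(X,W)=\ln\sum_ke^{X_k}-\sum_G\ln W_G.$$
Along the segment from $(X,W)$ to $(X(c_t),W(c_t))$, its derivative at the final endpoint is
$$\big(c_t-\langle w_t,m_t\rangle\big)\Big(\theta-\sum_G\frac{G(x_t)}{W_G(c_t)}\Big)=0 .$$
By convexity, this move does not increase $\Psi$.

In Step 3, write $\hat z=\langle w_t,z_t\rangle$. We have $\langle q(c_t),y\rangle=\theta\hat z$, so by (2) the first term of $\Psi$ changes by at most $-\theta\hat z-\theta^2\hat z^2$. The second term changes by
$$-\sum_G\ln\Big(1-\frac{G(x_t)\hat z}{W_G(c_t)}\Big)\le\theta\hat z+\theta^2\hat z^2 .$$
Hence $\Psi$ never exceeds its initial value $\Gamma=\ln(dK\lceil\log_2T\rceil)$.

**The regret.** At the end of the game, let $\bar W=\max\{1,\max_GW_G\}$. For every $k=(G,i,\eta)$,
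$$\eta\big(\mathrm{Reg}^G(i)+W_G-1\big)-3\eta^2V^G(i)=X_k\le\Gamma+K\ln\bar W .$$
Taking $\eta=1/4$ and using $\mathrm{Reg}^G(i)\ge-2T$ gives $\bar W\le3T+1+4\Gamma+4K\ln\bar W$. Thus $\bar W=O(T+\Gamma+K^2)$.

We may assume $K\le T$ and $\ln d\le T$, since otherwise the theorem is trivial. Then $\ln\bar W=O(\ln T)$. Since $W_G>0$,
$$\mathrm{Reg}^G(i)\le1+\frac{O(K\ln T+\ln d)}\eta+3\eta V^G(i).$$
Choosing the best $\eta$ on the grid completes the proof. ∎

## Appendix D: Omitted Details for Section 4

### D.1 Proof of Theorem 6

Fix $\lambda=1/T$, a martingale $\beta_t=\mathbb E[G^*\mid\mathcal F_t]$, and its contexts. Let $\mathbb E_{t-1}$ condition on $\mathcal F_{t-1}$.

**A cover.** There are at most $N_0=\min\{K,(T+1)^E\}$ predictable binary sequences which, on every outcome, include $(G(x_t))_t$ for every $G\in\mathcal G$. The bound $K$ is immediate. For the other bound we use the mistake-enumeration idea of Ben-David et al. (2009).

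For $S\subseteq[T]$ with $|S|\le E$, define a sequence as follows. At time $t$, output zero if $t\in S$, or if every set avoiding $\{x_s:s\in S,\ s<t\}$ also avoids $x_t$. Otherwise output one.

Given $G$, build $S$ greedily, adding $t$ when $G(x_t)=0$ and the output would otherwise be one. The selected contexts form an eluder sequence, so $|S|\le E$. Since $G$ avoids these contexts, the outputs equal $G(x_t)$. Put $\Gamma=\ln(N_0T^2)$.

**Reduction to one level.** Define
$$Y_t=\beta_{t-1}(x_t)+\lambda,\qquad u_t=\frac{\beta_t(x_t)-\beta_{t-1}(x_t)}{Y_t},\qquad v_t=\min\{u_t,1\},$$
$$a_t=\mathbb E_{t-1}[u_tv_t],\qquad y_t=v_t-\mathbb E_{t-1}v_t .$$
Then $0\le a_t\le2$ and $|y_t|\le2$. Moreover,
$$\mathbb E_{t-1}y_t^2\le a_t,\qquad \mathbb E_{t-1}[G^*(x_t)y_t]=Y_ta_t.$$

Since $1+u_t\ge1/(2T)$, we have $\phi(u_t)\le4\ln(2T)\,u_tv_t$. So the expected log-drop is at most $4\ln(2T)\,\mathbb E\sum_ta_t$.

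For each of the $O(\ln T)$ dyadic levels $\theta\ge1/T$, let $I=\{t:\theta\le Y_t<2\theta\}$ and $L=\mathbb E\sum_{t\in I}a_t$. It suffices to show that $L=O(\Gamma E)$.

Put $\mu_t(G)=\sum_{s\in I,\,s\le t}a_sG(x_s)$. Call $t\in I$ *fresh* if some set $G_t\ni x_t$ has $\mu_{t-1}(G_t)\le64\Gamma$, and *stale* otherwise. Both properties are predictable.

**Fresh rounds.** Fix an outcome, and sample each fresh $t$ independently with probability $a_t/(128\Gamma)$. Keep a sampled $t$ if $G_t$ contains no earlier sampled context. By a union bound, this has probability at least $1/2$. The kept rounds form an eluder sequence, so
$$\sum_{t\text{ fresh}}a_t\le256\,\Gamma E.$$

**Stale rounds.** For each covering sequence $(h_t)$, the process $\exp\sum_{t\text{ stale}}h_t(y_t/8-a_t/64)$ is a supermartingale. Hence, with probability at least $1-T^{-2}$, every $G$ satisfies
$$\sum_{t\text{ stale}}G(x_t)y_t\le8\Gamma+\mu_T(G)/8 .$$
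If $G$ contains a stale context, then $\mu_T(G)>64\Gamma$. If it does not, the left side is zero. In both cases the left side is at most $\mu_T(G)/4$.

Apply this to $G^*$, for which $\mathbb E\mu_T(G^*)\le2\theta L$. The exceptional event contributes at most $2/T\le2\theta$. Thus
$$\theta\,\mathbb E\sum_{t\text{ stale}}a_t\le\mathbb E\sum_{t\text{ stale}}G^*(x_t)y_t\le\theta L/2+2\theta .$$
Combining the two kinds of rounds gives $L\le512\,\Gamma E+4$. ∎

### D.2 Proof of Theorem 7

**Backgrounds.** For each key $\kappa\in[n]^n$, draw an independent uniformly random function $h_\kappa:[n]^2\to[n]$. Its *background* is
$$B_\kappa=\{(s,j,k)\in[n]^3:\ j=h_\kappa(s,k),\ j\ne\kappa_s\}.$$
Let $M=\lceil4n^2\ln n\rceil$ and $R=\lceil14n\ln n\rceil$.

Any $M$ triples include at least $M-n^2\ge M/2$ with $j\neq\kappa_s$. So $B_\kappa$ avoids all of them with probability at most $e^{-M/(2n)}$. The probability that some $M$ triples are avoided by the backgrounds of $R$ distinct keys is therefore at most
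$$\exp\Big(Rn\ln n+3M\ln n-\frac{RM}{2n}\Big)<1 .$$
Fix functions $h_\kappa$ for which this does not happen.

**The class.** A context is a triple $(v,j,k)$, where $v\in[n]^{s-1}$ for some stage $s\in[n]$ and $j,k\in[n]$. For a key $\kappa$ and bits $\sigma\in\{0,1\}^{n\times n}$, define
$$G_{\kappa,\sigma}(v,j,k)=\begin{cases}1&\text{if }v\ne\kappa_{<s},\\ \sigma_{s,k}&\text{if }v=\kappa_{<s}\text{ and }j=\kappa_s,\\ \mathbb 1\{(s,j,k)\in B_\kappa\}&\text{otherwise.}\end{cases}$$
Let $\mathcal G$ consist of these sets and $\mathbf 1$. Then $K\le n^n2^{n^2}+1$.

**The eluder dimension is small.** Take an eluder sequence of length $L>M+1$. Its contexts are distinct, and only its first witness can be $\mathbf 1$.

Let $\kappa^*$ be the key of the last witness. That witness avoids $x_1,\dots,x_{L-1}$, so each of these contexts has $v=\kappa^*_{<s}$. They therefore correspond to distinct triples $(s,j,k)$.

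Every witness with index $M<i<L$ avoids $x_1,\dots,x_M$, so its background avoids their triples. Hence fewer than $R$ keys occur among these witnesses. Discard the last occurrence of each key.

Consider a remaining index $i$, with key $\kappa$. The context $x_i$ belongs to one set with key $\kappa$ and not to another. This forces $x_i=(\kappa_{<s},\kappa_s,k)$ for some $s$ and $k$. Since $\kappa_{<s}=\kappa^*_{<s}$, there are two possibilities:

- $\kappa_s=\kappa_s^*$. There are at most $n^2$ such contexts in total.
- $s$ is the first position at which $\kappa$ differs from $\kappa^*$. There are at most $n$ such contexts for each key.

Thus $L\le M+1+R+n^2+Rn=O(n^2\ln n)$.

**The log-drop is large.** If $\lambda>1/n$, then $T\lambda^2\ge n^3$. So assume $\lambda\le1/n$.

Draw a uniform key $\kappa$ and independent fair bits $\xi_{s,j,k}$. The hidden set is $G_{\kappa,\sigma}$ with $\sigma_{s,k}=\xi_{s,\kappa_s,k}$.

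At the start of stage $s$, the prefix $\kappa_{<s}$ is known. For each pair $(j,k)$, query $(\kappa_{<s},j,k)$ and reveal $\xi_{s,j,k}$. Then use one further step to reveal $\kappa_s$. This takes $n^3+n\le T$ steps in all.

Just before it is queried, the context $(\kappa_{<s},j,k)$ has posterior weight
$$\frac1{2n}+\pi_j,\qquad\text{where }\pi_j=\Pr\big[(s,j,k)\in B_\kappa\mid\kappa_{<s}\big].$$
Revealing the bit changes this weight by $\pm1/(2n)$, each with probability $1/2$.

For fixed $s$ and $k$ we have $\sum_j\pi_j\le1$, so at least half of the indices $j$ satisfy $\pi_j\le2/n$. For these, the posterior weight plus $\lambda$ is at most $7/(2n)$, and it changes by a relative amount $r\ge1/7$. The expected log-drop of such a step is
$$-\tfrac12\ln(1-r^2)\ge\tfrac1{98}.$$
There are at least $n^3/2$ such steps, and every other step has nonnegative conditional mean. Therefore $D(\lambda)\ge n^3/196$. ∎
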